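# Why is it hard to optimize AUC?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Area Under the ROC Curve (AUC) measures how often a scoring rule ranks a positive sample above a negative one. Zhou and Skiena (2023) proved that maximizing it over linear rules is NP-complete when the dimension is part of the input. Their proof rests on the hardness of the open hemisphere problem, which is already a special case of linear AUC optimization.

We prove the same theorem by one reduction from satisfiability. Each variable becomes three points that sum to zero, each clause becomes its incidence vector, and a single count establishes correctness. The only hardness result assumed is the Cook–Levin theorem. The hardness of the open hemisphere problem follows as a corollary.

## 1 Introduction

AUC (Hanley and McNeil 1982) is a standard score for binary classifiers, particularly when one class is rare. Training methods usually maximize a surrogate of it, on the grounds that the exact problem is intractable. The main theorem of Zhou and Skiena (2023, Theorem 1) justifies this practice: linear AUC optimization (LAO) is NP-complete on datasets that are not linearly separable.

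They observe that if the only negative sample is the origin, LAO asks for an open halfspace through the origin containing as many positive samples as possible. For unit vectors this is the *open hemisphere problem*. Johnson and Preparata (1978) proved that problem hard by a reduction from MAX 2-SAT, whose own hardness comes from 3-SAT through a ten-clause gadget (Garey, Johnson, and Stockmeyer 1976). Written out from satisfiability (SAT), the argument therefore takes four reductions.

We keep the negative sample at the origin and encode a formula directly. The idea is that **three points summing to zero cannot all have positive score, and the choice of which one to give up can represent a truth value.**

For a toy example, take the positive samples $(-1,0)$, $(0,-1)$ and $(1,1)$, with the two coordinates standing for the literals $z$ and $\bar z$. At most two of them can beat the origin, and a rule achieving two cannot give positive weight to both literals. The clause $\{z\}$ adds the sample $(1,0)$, and the weights $(2,-1)$ then rank three samples correctly. The contradictory clause $\{\bar z\}$ adds $(0,1)$, and no rule reaches four.

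Our contributions are:

- We prove the NP-completeness of LAO at full strength with no intermediate problem. The reduction accepts clauses of any length, and it needs neither repeated samples nor a step that repairs a solution.
- We derive from the same construction the hardness of the open hemisphere problem, and of LAO with sparse samples, balanced classes, or half credit for ties.

### Related Work

**AUC optimization.** The theorem and the use of a single negative sample are due to Zhou and Skiena (2023). For membership in NP they invoke a result on spherical separation (Dobkin and Reiss 1980). We write out instead the standard argument that a feasible linear system has a short solution (see Schrijver 1986, Chapter 10). Their fast algorithms for fixed dimension are separate results, which we do not reprove.

**Computational complexity results.** Satisfying as many linear inequalities as possible has several known hardness proofs, and these can be adapted to LAO. Amaldi and Kann (1995) start from exact cover by 3-sets. Sankaran (1993) uses feedback arc set. That last step is very short, but feedback arc set is again a special case of LAO, with a positive sample $e_u-e_v$ for each arc. The work then lies in Karp's (1972) chain from SAT through clique and vertex cover.

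**The closest construction.** Höffgen, Simon, and Van Horn (1995) reduce vertex cover and hitting set to minimizing the errors of a halfspace. We borrow their representation of elements by unit vectors and of sets by incidence vectors. We also borrow the pairs $\{z,\bar z\}$ from the textbook reductions of satisfiability to these covering problems (see Garey and Johnson 1979).

Performing the two reductions in sequence takes two arguments: a repair step that turns misclassified samples into a cover, and a count that turns the cover into an assignment. Our observation is that, once the constructions are merged, the count alone suffices. The variables use up every permitted error, so no clause sample can be misranked and nothing needs repair. We have not found this direct proof in the literature, although its ingredients are classical.

### Paper outline and notations

We define the problem in §2, prove the theorem in §3, draw consequences in §4, and conclude in §5. A dataset $\mathcal D$ consists of positive samples $x_1^+,\dots,x_{n_+}^+$ and negative samples $x_1^-,\dots,x_{n_-}^-$ in $\mathbb Q^d$, written in binary, and $n=n_++n_-$. The *score* of $x$ under $w\in\mathbb R^d$ is $w^\top x$. We write $e_\ell$ for the unit vector of coordinate $\ell$ and $\mathbf 1$ for the all-ones vector.

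## 2 Preliminaries

**Definition 1 (Empirical AUC).** The number of pairs that $w$ ranks correctly is

$$N(w):=\bigl|\{(i,j): w^\top x_i^+>w^\top x_j^-\}\bigr|,$$

and $\operatorname{AUC}(w):=N(w)/(n_+n_-)$.

**Problem 1 (Linear AUC optimization, LAO).** Given $\mathcal D$, find $w\in\mathbb R^d$ maximizing $\operatorname{AUC}(w)$.

We call $\mathcal D$ *linearly separable* if some $w$ and $b$ satisfy $w^\top x_i^+\ge b>w^\top x_j^-$ for all $i,j$. Zhou and Skiena fix $b=0$, and our proof covers both conventions. Like them, we treat non-separability as a restriction on the input. It could equally be made part of the question, since it can be tested in polynomial time by linear programming (Khachiyan 1979).

## 3 NP-completeness of LAO

We first state the problem we reduce from, and then prove the theorem.

**Problem 2 (SAT).** The *literals* of a Boolean variable $z$ are $z$ and its negation $\bar z$. A *clause* is a nonempty set of literals. Given $m$ clauses over $k\ge1$ variables, is there a truth assignment under which every clause contains a true literal?

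**Lemma 1 (Cook 1971; Levin 1973).** *SAT is NP-complete.*

**Theorem 1 (NP-completeness of LAO; Zhou and Skiena 2023).** *When $n$ and $d$ are part of the input, LAO is NP-complete, even on datasets that are not linearly separable.*

As in the original statement, NP-completeness refers to the decision version.

**Problem 3 (Feasibility version, F-LAO).** Given $\mathcal D$ and a positive integer $t$, is there $w\in\mathbb R^d$ with $N(w)\ge t$?

*Proof of Theorem 1.*

**Claim 1: F-LAO is in NP.** Since $N$ can be evaluated at a rational vector in polynomial time, it suffices to show that every yes-instance has a rational solution of polynomial length.

Multiply all samples by a common denominator to make them integral, and suppose $N(w)\ge t$. Let the rows of $A$ be the differences $x_i^+-x_j^-$ of $t$ correctly ranked pairs. The set $P=\{u:Au\ge\mathbf 1\}$ contains a multiple of $w$, and $N\ge t$ throughout $P$.

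Choose $u\in P$ with as many tight inequalities as possible, and let $B$ consist of the tight rows. Every solution $v$ of $Bv=\mathbf 1$ lies in $P$. Otherwise the last point of $P$ on the segment from $u$ to $v$ would be tight on $B$ and on one more row.

Now solve the consistent system $Bv=\mathbf 1$ by applying Cramer's rule to a largest nonsingular submatrix and setting the other coordinates to zero. Each coordinate of $v$ is a ratio of integers of absolute value at most $d!\,M^d$, where $M$ is the largest absolute value of an entry of $A$. Thus $v$ has polynomial length.

**Claim 2: F-LAO is NP-hard on non-separable datasets.** Given a SAT instance, use one coordinate for each of the $2k$ literals. The only negative sample is $0$. The positive samples are

$$
\begin{aligned}
&-e_z,\quad -e_{\bar z},\quad e_z+e_{\bar z} &&\text{for each variable } z,\\
&\textstyle\sum_{\ell\in C}e_\ell &&\text{for each clause } C.
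\end{aligned}
\tag{1}
$$

Set $t=2k+m$. This takes polynomial time, and $N(w)$ is the number of samples in (1) with positive score.

The three samples of a variable sum to zero, so **at most two of them have positive score** under any $w$. In particular, no $w$ scores all positive samples above the negative one, so the dataset is not linearly separable.

*Suppose the formula is satisfiable.* Fix a satisfying assignment. Give each true literal weight $k+1$ and each of the $k$ false literals weight $-1$. Any set of literals containing a true one has positive total weight. Hence the $m$ clause samples and the $k$ samples $e_z+e_{\bar z}$ have positive score. So do the $k$ samples $-e_\ell$ with $\ell$ false. Thus $N(w)\ge 2k+m$.

*Suppose $N(w)\ge 2k+m$.* Each variable contributes at most two, so every variable contributes exactly two and every clause contributes one. For each $z$, then, at least one of $-e_z$ and $-e_{\bar z}$ has positive score, so $w_z$ and $w_{\bar z}$ are not both positive. We can therefore make all literals of positive weight true at once. Every clause $C$ contains such a literal, because $\sum_{\ell\in C}w_\ell>0$. Thus the formula is satisfiable. ∎

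## 4 Consequences of the proof

The proof of Theorem 1 is now complete. For the two corollaries below, we also use the fact that SAT remains NP-complete with at most three literals per clause (Karp 1972), and we apply (1) to such formulas.

### Variants of LAO

**Corollary 1.** *LAO is NP-hard when every sample lies in $\{-1,0,1\}^d$ and has at most three nonzero entries. This remains true if $n_+=n_-$ (allowing repeated samples), and if tied pairs receive credit $1/2$.*

*Proof.* The samples in (1) have the stated form. To balance the classes, take $n_+$ copies of the origin and multiply $t$ by $n_+$.

Now give ties credit $1/2$. The three scores of a variable are all zero or include a negative one, so they still earn at most $2$. A total of $2k+m$ therefore requires credit $2$ from every variable and a positive score for every clause. A variable with $w_z,w_{\bar z}>0$ earns only $1$, so the literals of positive weight again yield a satisfying assignment. The other direction is unchanged. ∎

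### The open hemisphere problem

We can also recover the lemma on which the original proof relies.

**Corollary 2 (Johnson and Preparata 1978).** *Given a finite set of rational unit vectors and a positive integer $t$, it is NP-complete to decide whether some $w$ gives positive score to at least $t$ of them.*

*Proof.* Membership in NP is a case of Claim 1. For hardness, discard duplicate clauses and clauses containing both literals of a variable. In (1), replace the coefficients $(1,1)$ of each two-term sum by $(3,4)/5$, and the coefficients $(1,1,1)$ of each three-term sum by $(1,2,2)/3$. The samples are now distinct rational unit vectors.

The three samples of a variable still cannot all have positive score, and a clause with positive score still contains a literal of positive weight. So $N(w)\ge2k+m$ implies satisfiability as before. Conversely, given a satisfying assignment, put weight $5$ on true literals and $-1$ on false ones. Every sum containing a true literal has positive score, since $3\cdot5-4>0$ and $5-2-2>0$. Counting as in Claim 2 gives $N(w)\ge2k+m$. ∎

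**Remark 1 (Fixed dimension).** If the maximum of $N$ is positive, the proof of Claim 1 finds a maximizer determined by at most $d$ pairs and equally many coordinates. There are at most $2^d(n_+n_-)^d$ such choices, so LAO is solvable in polynomial time for each fixed $d$. Zhou and Skiena give a better exponent.

## 5 Conclusion and future work

The hardness of linear AUC optimization follows from SAT with three samples per variable and one per clause. Each variable forces one ranking error, and the formula is satisfiable exactly when no further error is needed.

The reduction uses a dimension that grows with the formula, and it guarantees a gap of only one pair. For the related problem of maximum feasible subsystems, hardness of approximation (Amaldi and Kann 1995) and W[1]-hardness in the dimension (Giannopoulos, Knauer, and Rote 2009) are known. It would be useful to have equally short proofs of such statements for AUC.
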